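# Loosely-Exact Consistent Query Answering: A PTIME/coNP Dichotomy for Self-Join-Free Queries under Primary Keys and Arbitrary Foreign Keys about the Query

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data gathered from independent sources may violate the keys and foreign keys of a global schema. Under the loosely-exact (symmetric-difference) semantics, such violations are repaired by both deletions and insertions. We consider self-join-free Boolean conjunctive queries, one key per relation, and foreign keys that are *about the query*, meaning that its atoms satisfy them. We prove that consistent query answering in this setting is always either in PTIME or coNP-complete, and we give a decidable syntactic criterion. The foreign keys may be composite, cyclic, and may overlap the key of the referencing relation in any way. As a consequence, unless P = NP, the criterion identifies exactly the queries of this class whose consistent answers can be computed by a stratified, disjunction-free logic program.

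## 1 Introduction

Sources that are consistent on their own often violate keys and foreign keys once they are placed under a global schema. Consistent query answering (CQA) keeps the answers that hold in every repair of the integrated data (Arenas et al. 1999). Depending on how deletions and insertions are minimized, one obtains the *CM-complete*, *loosely-sound* and *loosely-exact* semantics.

Manna, Ricca and Terracina (2013) compile CQA into Answer Set Programming (ASP) and identify cases where disjunction can be removed from the program. They handle the loosely-exact semantics when it coincides with the CM-complete one, for instance when all foreign keys lie inside keys. This leaves two questions: how should other foreign keys be handled, and exactly when can disjunction be avoided?

For primary keys alone, Koutris and Wijsen (2017) proved a PTIME/coNP dichotomy for self-join-free conjunctive queries. Hannula and Wijsen (2022) added *unary* foreign keys about the query and characterized first-order rewritability. Their theorem does not locate the boundary of tractability, and it excludes composite foreign keys.

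We answer both questions for self-join-free conjunctive queries and arbitrary foreign keys about the query. The contributions are:

- A finite characterization of loosely-exact consistent answers, which gives an ASP encoding (Theorem 2).
- An effective PTIME/coNP dichotomy (Theorem 3). It reveals two sources of hardness that are absent for keys alone. One of them already affects queries equivalent to a selection on one table.
- A proof that the same foreign keys never move the boundary under the other two semantics (Proposition 1).

Most of the difficulty comes from foreign keys that contain both key and non-key attributes. They confine an insertion to a context, and they can relay its effect to other parts of the query.

Section 2 fixes the framework. Section 3 gives the criterion and proves hardness. Section 4 gives the encoding and the polynomial algorithm. Section 5 discusses related work.

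## 2 Data Integration Framework

Only the retrieved global database matters here, so $D$ denotes any finite database. All bounds refer to data complexity.

Every relation has one nonempty key. We write $r(\bar x\mid\bar y)$ with the key before the bar, and omit the bar if all positions are in the key. A *slot* is a relation name together with a tuple of key values. A *block* consists of all facts of a database in one occupied slot. Two distinct facts in the same slot *conflict*.

A *foreign key* (FK) from $r$ to $s$ matches a list of distinct positions of $r$ with the key positions of $s$. Each $r$-fact thereby *refers* to a slot of $s$. A database is *consistent* if it has no conflicts and every slot referred to is occupied.

### 2.1 Consistent query answering under different semantics

A consistent database $R$ is a repair of $D$ under the

1. *CM-complete* semantics if it is a maximal consistent subset of $D$;
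2. *loosely-sound* semantics if $R\cap D$ is maximal among consistent databases;
3. *loosely-exact* semantics if the symmetric difference $R\ominus D$ is minimal among consistent databases.

A Boolean query is *certain* if it holds in every repair. A *key repair* picks one fact from each block and ignores the FKs. CERTAINTY$(q)$ asks whether $q$ holds in all key repairs.

### 2.2 Restricted classes of queries and constraints

A query $q$ is a finite set of atoms over distinct relations. Constants and repeated variables are allowed, but comparisons are not. Free variables can be treated as constants.

Following Hannula and Wijsen, the FKs are *about* $q$ if they mention only relations of $q$, and $q$ satisfies them when its variables are read as distinct values. **We assume this throughout**, and ignore relations outside $q$.

We write $\mathrm{vars}(F)$ and $\mathrm{key}(F)$ for the variables of an atom and of its key. An atom *meets* a set if it has a variable in it. Variables are adjacent if they share an atom.

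Let $\mathrm{cl}(W)$ be the closure of $W$ under the dependencies $\mathrm{key}(F)\to\mathrm{vars}(F)$. Let $\mathrm{cl}_N(W)$ be the closure without the dependency of atom $N$. We often use the following observation.

> **Agreement.** If two valuations agree on $W$ and do not conflict at any atom used to derive $x$ from $W$, then they agree on $x$.

For an atom $M$, put $Z_M=\mathrm{cl}_M(\mathrm{key}(M))$. Let $A_M$ be the set of variables reachable from $\mathrm{vars}(M)\setminus Z_M$ by paths avoiding $Z_M$. We say that $M$ *attacks* the atoms that meet $A_M$.

**Theorem 1 (Koutris and Wijsen 2017).** CERTAINTY$(q)$ is coNP-complete if two atoms $M,N$ attack each other and $\mathrm{cl}(\mathrm{key}(M))\ne\mathrm{cl}(\mathrm{key}(N))$. Otherwise it is in PTIME.

**Table 1.** Classifications for self-join-free conjunctive queries.

| FKs | loosely-sound, CM-complete | loosely-exact |
|---|---|---|
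| none | PTIME or coNP-c ⁽¹⁾ | PTIME or coNP-c ⁽¹⁾ |
| unary, about $q$ | same boundary as without FKs ⁽³⁾ | first-order or not ⁽²⁾; PTIME or coNP-c ⁽⁴⁾ |
| arbitrary, about $q$ | same boundary as without FKs ⁽³⁾ | PTIME or coNP-c ⁽⁴⁾ |

⁽¹⁾ Koutris and Wijsen 2017; ⁽²⁾ Hannula and Wijsen 2022; ⁽³⁾ Proposition 1; ⁽⁴⁾ Theorem 3.

## 3 Loosely-exact semantics under keys and foreign keys

### 3.1 From repairs to refutations

We first isolate the atoms that an inserted fact with fresh non-key values can satisfy. The notion adapts that of Hannula and Wijsen.

**Definition 1.** The *obedient* atoms form the least set that contains $G$ whenever:

- each non-key position of $G$ holds a variable occurring once in $G$; and
- every other atom containing such a variable is obedient and is reachable from $G$ along FKs.

The other atoms are *rigid*. Non-key variables of obedient atoms are *private*. A *root* is an obedient atom with no private variable in its key. Its *tail* is the least set that contains the root and, with each atom, all atoms containing one of that atom's non-key variables.

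Since the definition is inductive, a private variable has exactly one non-key occurrence, in the atom where it is *born*. No rigid atom contains it. Every obedient atom lies in a tail.

Along a path of FKs, each key position of the last atom *traces back* to a position of the first atom or to a non-key position of an intermediate atom. All positions on the way hold the same term of $q$.

**Lemma 1.**
(a) Each variable of a tail is a key variable of its root or is born in the tail. Distinct tails are disjoint.
(b) Let $R$ be consistent. If a valuation of the non-private variables maps the rigid atoms into $R$ and the keys of the roots to occupied slots, then $R\models q$.

*Proof.* (a) Let the key of $H$ contain a variable $y$ born at an atom $G$ of the tail. Tracing $y$ back gives a path from $G$ to $H$ whose atoms all contain $y$, and hence lie in the tail. Every key term of $H$ occurs in $G$ or is born on this path. The first claim follows by induction.

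A root lies only in its own tail. Thus an atom common to two tails has a private key variable, whose birth atom is again common to both. This cannot continue forever.

(b) Extend the valuation to the roots using the facts in their slots. Suppose an FK leads from a treated atom to an untreated atom $H$. The key of $H$ is already assigned and its slot is occupied. Its non-key variables are unassigned, since a private variable is first assigned where it is born. Assign them from the fact in that slot. This process reaches all atoms. □

Cyclic FKs can make the usual chase infinite, so we use a finite completion. Form a multigraph on the atoms, with an edge from $G$ to $H$ for each non-key position of $G$ and key position of $H$ holding the same variable. Choose one atom on each simple cycle, including loops.

Introduce fresh *nulls* $\bot(H,i,\beta)$, where $\beta$ assigns a bit to each simple cycle. All bits of other values are 0. The *default fact* of a slot of $H$ has $\bot(H,i,\beta)$ at each non-key position $i$. If cycle $c$ enters $H$ at key position $j$, then $\beta(c)$ is the $c$-bit of the value at $j$, flipped when $H$ is the chosen atom of $c$. The other bits are 0.

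For $B\subseteq D$, obtain $\widehat B$ by repeatedly *adding* the default fact of an empty slot that is referred to. There are finitely many nulls, so this takes polynomial time.

**Lemma 2.** Let $\theta$ embed $q$ into $\widehat B\cup D$. Then $\theta$ maps the rigid atoms into $D$. If $O$ is a root and $\theta(O)$ is added, all its key positions trace back to a fact of $B$ along the references that created it.

*Proof.* Let $\mathcal A$ be the set of atoms with added images. It contains no cycle of the multigraph, because the corresponding bit would be flipped exactly once around that cycle.

Each non-key term of $G\in\mathcal A$ is a variable $y$ mapped to a null. The label of this null excludes any other non-key occurrence of $y$. The absence of loops excludes a key occurrence in $G$. Every other atom containing $y$ lies in $\mathcal A$. It is reachable from $G$, since the null was copied into its key along references from a $G$-fact. By induction along the acyclic graph, all atoms of $\mathcal A$ are obedient.

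Suppose a key position of $\theta(O)$ traces back to a non-key position of an added $F$-fact. Its term is mapped to a null. The term is not private, so $F$ is rigid. This contradicts $\theta(F)\in D$. □

**Definition 2.** A *pattern* is a self-join-free set of rigid atoms and all-key atoms, called roots, together with a set of links. A *link* $(N,O,\pi)$ has a rigid *source* $N$, a root *target* $O$, and a list $\pi$ of distinct positions of $N$ that carry the terms of $O$.

Facts of roots are called *nodes*. An *instance* consists of rigid facts and *stored* nodes. An $N$-fact $g$ *inserts* the node $O(g[\pi])$ for each link $(N,O,\pi)$.

A *state* $s$ is a conflict-free set of rigid facts of the instance. The set $\mathrm{nodes}(s)$ contains the stored nodes and those inserted by $s$. Valuations are required to map rigid atoms to facts of the instance. A valuation is

- *enabled* by $s$ if all its nodes lie in $\mathrm{nodes}(s)$;
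- *alive* in $s$ if it is enabled and does not conflict with $s$.

A *refutation* is a state in which no valuation is alive.

The facts of a valuation insert only nodes of that valuation.

The pattern $p(q)$ consists of the rigid atoms of $q$ and its roots cut down to their keys. It has a link for each FK path from a rigid atom $N$ to a root whose key positions all trace back to $N$. These links can be computed by a search over finitely many lists of positions.

The instance $E(D)$ has the rigid facts of $D$. It stores a node if the tail of its root embeds into $D$ with that key.

**Theorem 2.** Under the loosely-exact semantics, $q$ is certain on $D$ iff $E(D)$ has no refutation. This holds whether or not infinite repairs are admitted.

*Proof.* Let a repair $R$ falsify $q$, and let $s$ consist of its rigid facts from $D$. Every node inserted by $s$ is an occupied slot of $R$. Suppose $\theta$ is alive in $s$.

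Collect the rigid facts of $\theta$ and, for each of its root slots that is empty in $R$, an embedding of the tail into $D$. Put each collected fact in its slot of $R$, replacing the occupant, unless the slot already holds a fact of $D$. By Lemma 1(a), all references of the new facts are satisfied. The result is consistent and at least as close to $D$, so it equals $R$. Thus $\theta$ satisfies the hypothesis of Lemma 1(b), a contradiction.

Conversely, let $s$ be a refutation. Since $\widehat s$ is finite and consistent, some repair $R$ satisfies $s\subseteq R\subseteq\widehat s\cup D$. Suppose $\theta$ embeds $q$ into $R$. By Lemma 2 its rigid facts lie in $D$, and they do not conflict with $s$.

If a tail is mapped into $D$, the node of its root is stored. Otherwise some atom of the tail has an added image. A private key variable of that atom cannot trace back to a rigid fact, so its value is a null. Its birth atom therefore has an added image too. Continuing upwards, the image of the root is added, and Lemma 2 shows that $s$ inserts its node. Hence $\theta$ is alive in $s$, a contradiction. □

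In particular, the problem is in coNP. Moreover, every instance whose stored nodes match their roots is $E(D)$ for some $D$: replace each stored node by a copy of its tail with fresh private values.

**Proposition 1.** Under the CM-complete and loosely-sound semantics, CQA for $q$ is polynomially equivalent to CERTAINTY$(q)$.

*Proof.* Deleting a block that contains a fact used by no embedding preserves CERTAINTY$(q)$. After exhaustive deletion, the database satisfies the FKs. All its key repairs are then consistent, and the three problems agree on it.

Conversely, the CM-complete repairs of $D$ are the key repairs of its largest subset satisfying the FKs (Chomicki and Marcinkowski 2005).

For the loosely-sound semantics use $\widehat D$, whose key repairs are loosely-sound repairs of $D$. Suppose they all satisfy $q$, and let $R$ be any loosely-sound repair. Then $R\cap D$ is a key repair of $D$, so some $\theta$ embeds $q$ into $(R\cap D)\cup(\widehat D\setminus D)$. Its rigid facts lie in $R$.

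By Lemma 2, the key of an added root image traces back to an $F$-fact of $D$. If $F$ is rigid, follow the same references in $R$ from $\theta(F)$. If $F$ is obedient, only key positions of that fact are involved, so follow them from the fact of $R$ in the same slot. In both cases the root slot is occupied in $R$, and Lemma 1(b) applies. □

### 3.2 The tractability boundary

We treat links and rigid atoms uniformly as *arrows*. An arrow $e$ has a source $N_e$ and two sets of variables.

- For a link $(N,O,\pi)$, let $Y_e=\mathrm{vars}(O)$, and let $K_e$ contain the variables at the key positions of $N$ that occur in $\pi$.
- A rigid atom $M$ is its own source, with $Y_e=\mathrm{vars}(M)$ and $K_e=\mathrm{key}(M)$.

Put $Z_e=\mathrm{cl}_{N_e}(K_e)$ and $X_e=\mathrm{cl}(Y_e)$, so that $Z_e\subseteq X_e$. The *region* $A_e$ consists of the variables reachable from $Y_e\setminus Z_e$ by paths avoiding $Z_e$. It is connected.

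An arrow $e$ *attacks* an atom meeting $A_e$, and an arrow $f$ such that $Y_f$ meets $A_e$. Two arrows are *mutual* if each attacks the other.

An arrow is *void* if its region is empty. Otherwise it is *tight* if $\mathrm{key}(N_e)\subseteq Z_e$, and *loose* if not. A tight arrow has the same sets $Z$, $A$ and $X$ as its source.

**Lemma 3.** Let $e,f$ be non-void.
(a) $A_e\cup Z_e$ is closed and contains the variables of every atom meeting $A_e$.
(b) If a rigid atom $F$ meets $A_e$, so does its key, unless $e$ is tight and $F=N_e$. Hence, if $A_e$ misses $W$, it misses $\mathrm{cl}(W)$, unless $e$ is tight and $X_e\subseteq\mathrm{cl}(W)$.
(c) If $e$ attacks $f$ and $f$ does not attack $e$, then $A_f\subseteq A_e$.

*Proof.* Neighbours of $A_e$ lie in $A_e\cup Z_e$. An atom other than $N_e$ with key inside $Z_e$ lies inside $Z_e$. This gives (a) and (b).

For (c), $A_f$ misses $K_e$. The derivation of $Z_e$ does not use $N_f$, since $Y_f\not\subseteq Z_e$. By (b), $A_f$ misses $Z_e$. It is connected and meets $Y_f\subseteq A_e\cup Z_e$, so it lies in $A_e$. □

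**Lemma 4.** Deleting all void links preserves the existence of a refutation.

*Proof.* One direction is immediate. For the other, take a refutation without void links, and let $I$ be its set of nodes. Consider the states that insert only nodes of $I$ through non-void links and conflict with every valuation whose nodes lie in $I$. Call a fact *dirty* if it inserts a node outside $I$. Choose such a state $s$ with fewest dirty facts and, subject to this, most facts.

Suppose $\theta'$ is alive in $s$ with all links present. It uses a node outside $I$, inserted by a dirty $g\in s$ through a void link $a$. By minimality, some $\theta$ with nodes in $I$ conflicts with $s$ only at $g$. By maximality, its other rigid facts belong to $s$.

The two valuations agree on $K_a$. By Agreement they agree on $Z_a\supseteq Y_a$. The node is therefore in $I$, a contradiction. □

**From now on, patterns have no void links.** Let $p_N$ be the pattern without $N$ and without the targets of its links.

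**Definition 3.** Let $a=(N,O,\pi)$ be loose. Its *key side* $Q_a$ consists of the variables reachable from $\mathrm{key}(N)\setminus Z_a$ by possibly empty paths in $p_N$ avoiding $Z_a$. The link is *inert* if

1. every non-key position outside $\pi$ holds a variable occurring once in $N$ and nowhere in $p_N$; and
2. $Q_a\cap Y_a=\emptyset$.

Otherwise the loose link is *free*. A loose link $a$ *covers* a root $O'$ if there is a link $b=(N,O',\pi')$ such that $K_b\subseteq Z_a$ and every non-key position in $\pi'$ belongs to $\pi$.

If $a$ covers $O'$, then $\mathrm{vars}(O')\subseteq X_a$.

**Definition 4.** The *dynamic* roots form the least set such that:

- targets of free links are dynamic;
- if $N$ attacks a dynamic root and has a link into it, all targets of links of $N$ are dynamic.

For a link $a$, put $R_a=A_a$ if $a$ is free, and $R_a=A_{N_a}$ otherwise. A pattern is *hard* if one of the following holds.

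- **(H0)** Two mutual rigid atoms have different sets $X$.
- **(H1)** There are a link $a$ into a dynamic root $O$ and a rigid atom $M$ that meets $R_a$, attacks $O$, and has no link into $O$.
- **(H2)** Two free links are mutual, and neither covers the target of the other.

**Theorem 3 (Dichotomy).** Let $q$ be a self-join-free Boolean conjunctive query over a schema with one key per relation and arbitrary FKs about $q$. If $p(q)$, without its void links, is hard, then loosely-exact CQA for $q$ is coNP-complete. Otherwise it is in PTIME. It is decidable which case holds.

**Example 1.** A bank numbers its accounts, customers and products within each branch. Consider

$$acc(b,n\mid \text{'frozen'},h,t),\quad cust(b,h),\quad prod(b,t),$$

with FKs from $acc$ to the other two relations. On consistent databases, the query just asks whether some account is frozen. Both links are free, with $Z=\{b\}$ and region $\{n,h,t\}$. Condition (H2) holds, so CQA is coNP-complete. With only one of the FKs it is in PTIME.

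**Example 2.** Consider $r(x\mid\text{'c'},y),\ s(y\mid x),\ o(y),\ w(x,y)$. The FK from $r$ to $o$ alone gives PTIME, and so does the FK from $r$ to $w$. Together they make $w$ dynamic, and $s$ witnesses (H1). Adding a third FK, from $s$ to $w$, restores PTIME.

We record the structure of inert links.

**Lemma 5.** Let $a=(N,O,\pi)$ be inert.
(a) $Q_a$ meets $\mathrm{key}(N)$ and its complement is closed. The region $A_a$ is the disjoint union of $Q_a$ and $A_N$, and $N$ attacks $O$.
(b) $Q_a\subseteq A_b$ for every link $b$ into $O$.
(c) If (H0) fails, no other rigid atom is mutual with $N$.

*Proof.* (a) Since $a$ is loose, $Q_a$ meets $\mathrm{key}(N)$. A rigid atom of $p_N$ meeting $Q_a$ lies inside $Q_a\cup Z_a$. Its key meets $Q_a$, since otherwise the atom would lie inside $Z_a$. Hence the complement of $Q_a$ is closed, and $Z_a\subseteq Z_N\subseteq Z_a\cup Q_a$.

The region $A_a$ is reached from $\mathrm{vars}(N)\setminus Z_a$ by paths in $p_N$ avoiding $Z_a$. Paths from key variables give $Q_a$. Non-key variables are outside $Q_a$, so paths from them avoid $Q_a$ and $Z_N$. They give $A_N$, which contains $Y_a\setminus Z_a$.

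(b) By (a), $Z_b\subseteq X_a$ misses $Q_a$. The atom $N$ meets $A_b$, and every variable of $Q_a$ is connected to $N$ inside $Q_a$.

(c) An atom $M\ne N$ of $p_N$ meeting $A_N$ misses $Q_a$. Thus $X_M$ misses $Q_a$, whereas $X_N$ meets it. □

In particular, the source of every non-free link attacks its target.

### 3.3 The hard cases

**Theorem 4.** For a hard pattern, the existence of a refutation is NP-hard, even when all stored nodes match their roots.

*Proof.* For (H0), take an instance of CERTAINTY for the atoms of the pattern. Store its matching root facts. A fact inserting a non-stored node is in no embedding, so we may delete its block. Refutations now correspond to falsifying key repairs, and Theorem 1 applies.

For (H1) and (H2) we reduce from satisfiability.

**The formula.** In a 3CNF formula, replace each occurrence of a literal $\ell$ by a fresh variable $z_1$. Add a long chain

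$$(\neg z_1\vee\neg z_2),\ (z_2\vee z_3),\ (\neg z_3\vee\neg z_4),\ \dots$$

ending in $(z_m\vee\ell)$ if $\ell$ is positive, and in $(\neg z_m\vee\ell)$ if it is negative. This preserves satisfiability.

Every clause is now positive or negative. The incidence graph restricted to clauses of one sign has components of diameter at most 4. The girth of the whole incidence graph can be made larger than any given constant.

**The graph for (H1).** By Definition 4 there are links $a_0,\dots,a_k=a$, with targets $O_i$, such that $a_0$ is free and, for $i\ge1$, the link $a_i$ is not free and its source $N_i$ attacks and links to $O_{i-1}$. Take a shortest such sequence. Then consecutive atoms among $N_1,\dots,N_k,M$ are distinct.

Create a vertex for each clause, and vertices $\ell_0,\dots,\ell_k$ for each literal $\ell$. *Mark* $O_i$ at $\ell_i$. Add:

- a *jump edge* for $a_0$, with region $R_{a_0}$, from each clause to $\ell_0$ for each of its literals $\ell$;
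- a *pick edge* of $N_i$, with region $R_{a_i}$, between $\ell_{i-1}$ and $\ell_i$;
- a pick edge of $M$, with region $A_M$, between the last vertices of opposite literals.

**The graph for (H2).** Let the links be $a,b$. Take the incidence graph and mark both targets at every variable vertex. Edges from positive clauses are jump edges for $a$, with region $A_a$. Edges from negative clauses are jump edges for $b$, with region $A_b$.

Both graphs have the following properties, the second by Lemma 3(b).

- **(G1)** The region of an edge meets every root marked at either end. Consequently, regions of adjacent edges meet a common atom.
- **(G2)** A region meeting a rigid atom $F$ meets its key, unless the edge is a pick edge of $F$. Regions of edges adjacent to a pick edge of $F$ meet $\mathrm{key}(F)$.

**The instance.** Call a variable of the pattern *local* if it belongs to a region of the graph. The local variables form a connected set. Give every other variable one fixed fresh value.

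For a local $x$, its *zones* are the components left after deleting the edges whose region contains $x$. Their diameters are bounded in terms of the pattern. We choose the girth so large that the bounded connected subgraphs used below are trees.

For each vertex $u$, define the *copy* $\theta_u$ by

$$\theta_u(x)=(x,\text{ the zone of }x\text{ containing }u).$$

Include the rigid facts of all copies. Store all their nodes, except $\theta_u(O)$ when $O$ is marked at $u$. By (G1), a missing node belongs to just one copy.

For each jump edge from $c$ to $u$, with link $(N,O,\pi)$, add one more $N$-fact, called a *jump*. It has the key of $\theta_c(N)$, the values of $\theta_u(N)$ at the non-key positions in $\pi$, and distinct fresh values elsewhere. It inserts $\theta_u(O)$.

*Claim 1. Apart from jumps, the only conflicts are between $\theta_u(F)$ and $\theta_v(F)$ for a pick edge $uv$ of $F$. No other copy uses that block. A block containing jumps is used only by the copy of their clause.*

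If $\mathrm{key}(F)$ has no local variable, neither has $F$, by (G2). Otherwise, two copies agreeing on $\mathrm{key}(F)$ are joined by a unique short path, and its regions all miss $\mathrm{key}(F)$. By (G2), either they all miss $F$, or the path is a single pick edge of $F$. Finally, all regions at a clause vertex meet the key of the source of its link, which is loose.

*Claim 2. A valuation enabled by any state uses no jump.*

Suppose $\kappa(N)$ is the jump from $c$ to $u$ for the free link $a$. Its fresh values occur only in this fact and in nodes it inserts. Hence condition 1 of Definition 3 holds, and condition 2 must fail.

So a path in $p_N$, inside $A_a$, joins a key variable $x$ of $N$ to some $y\in Y_a$. We have $\kappa(x)=\theta_c(x)$ and $\kappa(y)=\theta_u(y)$.

For $w\in A_a$, the zone of $c$ is $\{c\}$. The only fact or available node of an atom $F\in p_N$ containing $\theta_c(w)$ is therefore $\theta_c(F)$. Following the path gives $\kappa(y)=\theta_c(y)\ne\theta_u(y)$, a contradiction.

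*Claim 3. Every valuation enabled by a state is a copy.*

By Claim 2, such a $\kappa$ maps each rigid atom into some copy. The same holds for roots, since a root with a link lies inside its source. Thus $\kappa$ selects a zone for each local variable, and the zones of adjacent variables intersect. Their union is a tree.

Suppose the zones of $x$ and $y$ are disjoint, and let $\varepsilon_1,\dots,\varepsilon_m$ be the path between them. Regions are connected, so the selected zones of all variables in the region of $\varepsilon_i$ lie on the same side of $\varepsilon_i$.

For $\varepsilon_1$, whose region contains $x$, they lie before the edge. For $\varepsilon_m$ they lie after it. Hence, for some $i$, they lie before $\varepsilon_i$ and after $\varepsilon_{i+1}$, respectively. This contradicts (G1). The zones are thus pairwise intersecting subtrees. They have a common vertex $u$, and $\kappa=\theta_u$.

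*Claim 4. A jump from $c$ to $u$ inserts exactly one missing node.*

Let $O$ be marked at $v\ne u$. If $v$ is far from the jump edge, the local values of $\theta_v(O)$ do not occur in the jump. Otherwise apply (G1) to the first edge on the short path from $v$ to the jump edge. It gives a value of $\theta_v(O)$ shared by neither $\theta_c$ nor $\theta_u$.

In case (H2), inserting the second missing node at $u$ would mean that one link covers the target of the other.

**Correctness.** Every clause copy is enabled and conflicts only with its jumps. A refutation therefore chooses a literal in every clause.

In case (H2), a variable copy has no conflicts. It is enabled exactly when both its literals are chosen. Thus a refutation exists iff the formula is satisfiable.

In case (H1), choosing $\ell$ enables $\theta_{\ell_0}$. This forces $\theta_{\ell_1}(N_1)$ into the state, which enables $\theta_{\ell_1}$, and so on. Finally it forces $\theta_{(\neg\ell)_k}(M)$. Opposite literals would force conflicting facts, so they cannot both be chosen.

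Conversely, given a satisfying assignment, choose a true literal in each clause and add these forced facts. No copy of a false literal is enabled, because $M$ has no link into $O_k$. The resulting state is a refutation. □

## 4 Computation of CQA via ASP

### 4.1 General encoding

Theorem 2 gives an encoding for every query in our class. For each rigid relation $g$, and each non-key index $i$, use:

- $g^p(\bar x,\bar y)\vee g^u(\bar x,\bar y)\leftarrow g(\bar x,\bar y).$
- $g^c(\bar x,\bar y)\leftarrow g(\bar x,\bar y),\ g^p(\bar x,\bar y'),\ y_i\ne y'_i.$
- $\leftarrow g^p(\bar x,\bar y),\ g^c(\bar x,\bar y).$
- $g^r(\bar x,\bar y)\leftarrow g(\bar x,\bar y),\ \mathit{not}\ g^c(\bar x,\bar y).$

For a root $o$, derive $o^r$ from its tail, and from $g^p$ through each link. The new query consists of the atoms of $p(q)$ with superscript $r$. Answer sets correspond to states, so its cautious truth is the consistent answer.

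We now show that, for patterns that are not hard, the guess can be replaced by a polynomial computation.

### 4.2 Tame patterns

**Definition 5.** A pattern is *tame* if some set of roots, again called dynamic, satisfies the following.

- **(T0)** Mutual rigid atoms have the same set $X$.
- **(T1)** Targets of loose links are dynamic. If a rigid atom $M$ is mutual with a link into a dynamic root $O$, then $M$ has a link into $O$, and all its targets are dynamic.
- **(T2)** Of any two mutual loose links, one covers the target of the other.

**Lemma 6.** The refutation problem of a pattern that is not hard reduces in polynomial time to that of a tame pattern.

*Proof.* Let a root $P$ have an inert link, from $N$, and no free link. Every source into $P$ attacks $P$ and contains its variables. By Lemma 5(c), $N$ is the only source.

Replace $P$ by a root $P'$ with all the terms of $N$ and one link using all positions. This link is tight. Store the $P'$-node of a fact matching $N$ if its $P$-node is stored. The enabling condition at $P$ has now become

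$$\theta(P)\text{ is stored, or }\theta(N)\in s.\tag{1}$$

Every old refutation is a new one. Conversely, take a new refutation and let $I$ be its nodes for the other roots. Consider states whose nodes for those roots lie in $I$, and which conflict with every valuation that has those nodes in $I$ and satisfies (1). Choose such an $s$ with fewest facts inserting non-stored $P$-nodes and, subject to this, most facts.

Suppose $\theta'$ is alive in $s$ for the old pattern. Then $\theta'(P)$ is not stored, and it is inserted through a link $a$ by some $g\in s$ with $g\ne\theta'(N)$. As in Lemma 4, some $\theta$ conflicts with $g$, has its other rigid facts in $s$, and has its other nodes in $I$. The two valuations agree on $Z_a$.

If $a$ is tight, $\theta'(N)$ conflicts with $g$, which is impossible. If $a$ is inert, define $\kappa$ from $\theta$ on $Q_a$, from $g$ on the non-key positions outside the link, and from $\theta'$ elsewhere. Then $\kappa(N)=g$. Each atom of $p_N$ has its image under $\theta$ or $\theta'$, and $g$ inserts the remaining nodes. Thus $\kappa$ satisfies (1), has its other nodes in $I$, and does not conflict with $s$. This is a contradiction.

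The replacement changes neither the regions nor the types of other links. Perform it for every such $P$, letting $P'$ be dynamic iff $P$ was. Every remaining inert link now shares its target with a free link. Condition (T0) is immediate.

For (T1), a new link is mutual with no rigid atom except its source, by Lemma 5(c). For an old free or tight link $a$, we have $A_a=R_a$. For an inert link, Lemma 5 gives $A_a\subseteq R_a\cup R_b$, where $b$ is a free link with the same target. So (T1) follows from the failure of (H1) and from Definition 4.

For (T2), two free links are handled by the failure of (H2). Let $a=(N,O,\pi)$ be inert and mutual with a loose link $b$ into $O'$. If $O'$ meets $A_N$, then $N$ has a link into $O'$ by (T1).

Suppose first that $X_b\subseteq X_a$. The set $X_a$ misses $Q_a$ and all variables at non-key positions outside $\pi$. Hence $O'$ meets $A_N$, and the link from $N$ shows that $a$ covers $O'$.

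Otherwise take a free link $a_0$ into $O$. If $O'$ meets $Q_a$, then $a_0$ attacks it. If not, $N$ links to $O'$, so $Y_b\subseteq\mathrm{vars}(N)\subseteq A_{a_0}\cup Z_{a_0}$. As $Y_b\not\subseteq Z_{a_0}$, again $a_0$ attacks $O'$.

Thus $a_0$ and $b$ are mutual, and $a_0$ cannot cover $O'$. If $b$ is free, it covers $O$. This proves (T2) for an inert link and a free one. If $b$ is inert, apply that case to $b$ and $a_0$. □

Our basic tool moves one state towards another while controlling which values can change.

**Lemma 7 (Exchange).** For any states $s,t$ there are states $s=s_0,\dots,s_n$ such that every valuation alive in $s_n$ is alive in $t$. Moreover, for every $\theta'$ alive in $s_{i+1}$, some $\kappa$ alive in $s_i$ satisfies one of the following:

1. $\kappa=\theta'$;
2. they differ only inside $A_a$, for a link $a$;
3. they differ only inside $A_M$, where $\theta'(M)\in t$ conflicts with $\kappa(M)$.

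*Proof.* Suppose $\theta$ is alive in the current state but not in $t$. First add its rigid facts. This adds no node and no alive valuation.

If some $\theta(M)$ conflicts with $g\in t$, *swap* it for $g$. Otherwise $\theta$ uses a node $o\notin\mathrm{nodes}(t)$, and we *remove* all facts inserting $o$. No fact of $t$ is ever lost, each swap gains one, and each removal reduces the set of nodes. So the process terminates.

Let $\theta'$ be newly alive after a swap or removal. Let $\Delta$ be the set of variables where it differs from $\theta$. We obtain $\kappa$ by resetting $\theta'$ to $\theta$ on one connected component $\Gamma$ of $\Delta$. Atoms meeting $\Gamma$ get their $\theta$-image, and all others keep their $\theta'$-image.

After a swap, either $\theta'(M)=g$, or $\theta'$ uses a node newly inserted by $g$ through a link $a$. By Agreement, $\Delta$ misses $Z_M$ or $Z_a$, respectively. The component $\Gamma$ meeting $M$ therefore lies in $A_M$ or $A_a$. Resetting it restores $M$ and all its targets, so $\kappa$ was alive before.

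After a removal, $\theta'$ conflicts with a removed fact, which inserted $o$ through some link $a$. It agrees with $\theta$ on $K_a$. No atom used to derive $Z_a$ contains $Y_a$, so the corresponding facts of $\theta$ remain in the state. Hence $\Delta$ misses $Z_a$.

As $\theta'$ does not use $o$, a component $\Gamma$ meets $Y_a$, and it lies in $A_a$. Resetting it restores every source into the root of $o$. Again $\kappa$ was alive before. □

Fix a tame pattern with at least one link. In the attack graph of its non-void arrows, let $T$ be a strongly connected component with no incoming edge.

Conditions (T0)–(T2) give the following for mutual arrows $e,f$:

> (∗) Either $X_f\subseteq X_e$, or $e$ is loose, $X_e\subsetneq X_f$, and $N_f$ has a link into the target of $e$.

Indeed, apply (T0) to the sources if both are tight, (T1) to the source of the tight one if exactly one is, and (T2) otherwise.

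**Lemma 8.** If $e,f\in T$ and $e$ attacks $f$, then $X_f\subseteq X_e$, or $e$ is loose and $X_e\subseteq X_f$.

*Proof.* Fix $e$, and call an arrow *far* if $e$ attacks it and the conclusion fails. A far arrow $f$ does not attack $e$, by (∗). By Lemma 3, $A_f\subseteq A_e$ and $A_f$ misses $X_e$.

If $f$ attacks $h$, then $e$ attacks $h$ and $X_h\not\subseteq X_e$. If also $X_e\subseteq X_h$, then $X_e\subseteq A_f\cup Z_f$, and so $X_e\subseteq Z_f\subseteq X_f$. For loose $e$ this contradicts the choice of $f$. Hence $h$ is far.

So no path leads from a far arrow to $e$, and none belongs to $T$. □

### 4.3 Components with a loose link

**Lemma 9.** If $T$ contains a loose link, there is a nonempty set $\mathcal O$ of link targets with these properties.

- **(A1)** No link into a root outside $\mathcal O$ attacks a root of $\mathcal O$.
- **(A2)** Every rigid atom attacking $O\in\mathcal O$ has a link into $O$.
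- **(A3)** Every nonempty $\mathcal U\subseteq\mathcal O$ has a *leader* $O$. This means that, for every link $a$ into $O$ and every $O'\in\mathcal U$, either $\mathrm{vars}(O')\subseteq Z_a$, or $a$ is loose and covers $O'$, or $a$ is tight and $N_a$ has a link into $O'$.

*Proof.* **The sets $X_e$, for $e\in T$, have a greatest member.** Take $e^*$ with a maximal set $X^*$. If it is not greatest, some $f\in T$ with $X_f\not\subseteq X^*$ attacks an arrow whose set lies in $X^*$. By Lemma 3(b), $f$ attacks $e^*$. This contradicts Lemma 8.

The same part of Lemma 3 shows that a loose arrow $e$ attacks every $f$ with $X_e\subseteq X_f$.

**Tight arrows of $T$ have set $X^*$.** Otherwise let $X_0\subsetneq X^*$ be minimal among their sets. Some tight $e$ with $X_e=X_0$ attacks an arrow $f\in T$ that is not of this kind. By Lemma 8 and minimality, $f$ is loose and $X_f\subseteq X_0$.

Also, some $h\in T$ with $X_h\not\subseteq X_0$ attacks an arrow whose set lies in $X_0$. By Lemma 3(b) it attacks $e$. By Lemma 8, $X_0\subsetneq X_h$ and $e$ does not attack $h$. Thus $A_e\subseteq A_h$, and $h,f$ are mutual.

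By (∗), $N_h$ contains $Y_f$, so it meets $A_e$. Then $Y_h\subseteq A_e\cup Z_e$. Since $e$ does not attack $h$, we get $Y_h\subseteq Z_e\subseteq X_0$, a contradiction.

It follows that $X^*\subseteq A_e\cup Z_e$ for all $e\in T$. The sets $X_e$ also form a chain: either $e$ attacks $f$ and Lemma 8 applies, or $Y_f\subseteq Z_e\subseteq X_e$.

**The set $\mathcal O$.** Start with the targets of the loose links of $T$. Whenever a rigid atom attacks a root already included, add all its targets. We show inductively that every included root is dynamic, has all its links in $T$, and satisfies (A2). Links into the same root are mutual, so one link in $T$ suffices.

Suppose $O$ has a loose link $a\in T$. An atom $M$ attacking $O$ belongs to $T$, so $X_M=X^*$ and $a$ attacks $M$. Now (T1) gives (A2).

Next, let $c$ be a link from $N$ into $P$, where $N$ attacks an earlier root $O$. By induction $N$ links to $O$, so (T1) makes $P$ dynamic. Both $N$ and $c$ belong to $T$. The loose case has been treated, so assume $A_c=A_N$.

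Let $M$ attack $P$, and hence $N$. If $N$ did not attack $M$, then $A_N\subseteq A_M$. In that case $M$ would attack $O$, link to it, and so be attacked by $N$ after all. Thus $M$ and $c$ are mutual, and (T1) gives (A2).

For (A1), a link attacking a root of $\mathcal O$ belongs to $T$. Whether it is loose or tight, its target is included by construction.

For (A3), let $\mathcal U'\subseteq\mathcal U$ contain the roots whose variables have the largest closure. Let $a$ be a link into one of them, and let $O'\in\mathcal U$ have a variable outside $Z_a$. Then $a$ attacks $O'$.

If $a$ is tight, (A2) gives what is needed. If $a$ is loose and $O'\notin\mathcal U'$, any link into $O'$ is loose and attacks $a$, so (T2) shows that $a$ covers $O'$.

A root of $\mathcal U'$ without loose links is therefore a leader. If there is none, define $O\succeq O'$ on $\mathcal U'$ to mean that every loose link into $O$ covers $O'$. All these links are mutual, so (T2) makes the relation total. A link $b$ witnessing that $a$ covers a root has $Z_b\subseteq Z_a$ and is loose. Thus the relation is transitive. A greatest element is a leader. □

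**Lemma 10.** In this situation, the refutation problem is solvable in polynomial time with an oracle for the tame pattern obtained by deleting all links into $\mathcal O$.

*Proof.* Deleting these links preserves tameness. Let $J_0\subseteq J$ be sets of $\mathcal O$-nodes containing the stored ones. Define an instance $E(J_0,J)$ of the smaller pattern as follows. Keep the rigid facts whose inserted $\mathcal O$-nodes all lie in $J$, and store $J_0$ along with the other stored nodes.

We maintain a set $J$ containing every $\mathcal O$-node inserted by an inclusion-minimal refutation. Initially it contains all stored or insertable $\mathcal O$-nodes. Repeat these steps.

1. If $E(J,J)$ has a refutation, answer yes.
2. Find, by successive deletions, a minimal $J_0$ such that $E(J_0,J)$ has no refutation.
3. If $J_0$ contains only originally stored nodes, answer no.
4. Let $\mathcal U$ consist of the roots with non-stored nodes in $J_0$, and let $O$ be a leader. Delete from $J$ one non-stored $O$-node $o\in J_0$.

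A refutation found in step 1 is also one of the original instance. Step 3 is correct by the invariant. It remains to justify step 4.

Suppose a minimal refutation $s^*$ contains a fact $g$ inserting $o$ through a link $a$ with source $N$. By minimality, some $\theta$ enabled by $s^*$ has $\theta(N)$ in the block of $g$. The rigid facts of $\theta$ and of $s^*$ belong to $E(J_0,J)$, in which we now work.

A refutation of $E(J_0\setminus\{o\},J)$ is a state whose alive valuations all use $o$. In particular, they agree with $\theta$ on $K_a$. Apply Lemma 7 towards

$$t=\{\theta(F):F\ne N\text{ is rigid and }\mathrm{vars}(F)\subseteq Z_a\},$$

adding $g$ to $t$ if $a$ is tight.

These atoms $F$ do not contain $Y_a$. By (A2) they do not attack $O$, and by (A1) neither do the remaining links. Also, $A_N$ misses $K_a$. Thus all alive valuations continue to agree with $\theta$ on $K_a$, and if $a$ is loose they continue to use $o$.

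At the end they do not conflict with $t$, so they agree with $\theta$ on $Z_a$. If $a$ is tight, they therefore use $g$. By (A3), each of their $\mathcal U$-nodes is a node of $\theta$ or is inserted by $g$. Consequently:

> All $\mathcal O$-nodes of alive valuations lie in the original set $\mathrm{nodes}(s^*)$.

Apply Lemma 7 again, towards $s^*$. This property is preserved: by (A1) and (A2), an $\mathcal O$-node can change only when the new valuation uses a fact of $s^*$ that inserts it.

Any valuation alive at the end would be alive in $s^*$ for the original instance. There is none, so we have refuted $E(J_0,J)$, a contradiction. □

### 4.4 Components with only tight arrows

A *selection* picks one fact from each block under consideration. It *hits* a valuation if it contains that valuation's facts for the atoms under consideration.

**Lemma 11.** Suppose a finite family of valuations forms a connected graph, valuations sharing a block are adjacent, and distinct adjacent valuations conflict. For every member $\mu$, some selection hits no member other than $\mu$.

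*Proof.* If $\lambda$ is hit and $\lambda'$ is a neighbour, overwrite the selection with the facts of $\lambda'$. Then $\lambda$ is no longer hit. Any newly hit member shares a block with $\lambda'$ and does not conflict with it, so it is $\lambda'$. Move each hit in this way along a path to $\mu$. □

**Lemma 12.** If every arrow of $T$ is tight, the refutation problem is solvable in polynomial time with oracles for finitely many tame patterns with fewer variables and no more links.

*Proof.* Let $S$ be the set of rigid atoms in $T$, and $V$ the set of their variables. By Lemma 8, all arrows of $T$ have the same set $X$. Call $W\subseteq V$ *determining* if $\mathrm{cl}(W)=X$. Every $K_e$ with $e\in T$ is determining.

The links in $T$ are exactly those with source in $S$. Call their targets *top roots*. Every link into a top root belongs to $T$, and regions of arrows outside $T$ miss $V$.

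**The lower patterns.** Let $\mu$ be a valuation of $V$ mapping $S$ to facts of the instance. Obtain $p[\mu]$ by deleting $S$ and the top roots, and substituting $\mu$ for $V$. Up to renaming constants, there are finitely many such patterns.

For a remaining arrow $e$, Lemma 3(b) shows that $\mathrm{cl}_{N_e}(K_e\cup V)$ still misses $A_e$. Its region is therefore unchanged. Attacks, tightness and covering are unchanged too, and equal closures remain equal. So $p[\mu]$ is tame.

Call $\mu$ *firm* if $p[\mu]$ has no refutation on the remaining relations. The oracles compute all firm valuations.

Any two firm valuations have extensions that do not conflict outside $S$. To see this, take an extension of the first, and use its facts outside $S$ as a state for the second. Hence Agreement applies to firm valuations, with conflicts checked only on $S$.

**Reduction to the top.** A *top refutation* is a state of $S$-facts that conflicts with every firm valuation whose top nodes it enables. Restricting a refutation to $S$ gives a top refutation.

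Conversely, let $\sigma$ be a top refutation. We may assume it is *complete*: every $S$-block with a fact inserting only nodes of $\mathrm{nodes}(\sigma)$ is occupied.

Restrict the $S$-facts of the instance to $\sigma$, store its top nodes, and delete the top links. Choose a state $s$ minimizing the set of restrictions to $V$ of alive valuations. If this set contains a non-firm $\mu$, apply Lemma 7 towards a refutation of $p[\mu]$. The $S$-blocks are singletons and all other regions miss $V$, so the set never grows. It eventually loses $\mu$, contradicting minimality.

The set contains no firm valuation either, so it is empty. By completeness, $s\cup\sigma$ refutes the original instance.

**Components and selections.** Make two firm valuations adjacent if they agree on a determining set. Distinct adjacent valuations conflict on $S$, and distinct components use disjoint $S$-blocks. Fix a component $C$.

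We can test in polynomial time whether a selection from its blocks hits no member of $C$. For this purpose, form a query containing:

- the atoms of $S$;
- an all-key atom on $V$;
- for each $W\subseteq V$, two atoms over new relations, with key $W$, containing all variables of $V$ derivable from $W$ using only atoms outside $S$. Use a constant as key if $W$ is empty.

Populate them with the blocks of $C$, with $C$, and with its projections, respectively. The projections are conflict-free by Agreement. The new atoms attack nothing, and the key of each atom of $S$ determines $V$. Theorem 1 therefore gives the test.

If every selection hits, a refutation must leave some blocks empty. A *parking set* for $C$ is a nonempty set $\mathcal P$ of non-stored top nodes satisfying the following condition:

> For each $o\in\mathcal P$ and each source $N$ into its root, some $\mu\in C$ uses $o$, and every fact in the block of $\mu(N)$ inserts a node of $\mathcal P$.

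This condition is monotone in $\mathcal P$. Its greatest fixpoint decides in polynomial time whether a parking set exists. We finish by proving:

> A top refutation exists iff every component has a selection without hits or a parking set.

**Necessity.** Let $\sigma$ be a complete top refutation, and suppose every selection for $C$ hits. Consider the selections that respect $\sigma$ and have fewest hits. Let $\mathcal P$ contain all top nodes of their hits that are outside $\mathrm{nodes}(\sigma)$. No such hit is enabled, so $\mathcal P$ is nonempty.

Let a hit $\mu$ use $o\in\mathcal P$, and let $N$ be a source into its root. The block of $\mu(N)$ is empty in $\sigma$. Replace $\mu(N)$ in the selection by any other fact $g$ of that block.

This destroys one hit and creates at most one. By minimality it creates one, which uses $g$, and the new selection is again minimal. By completeness, $g$ inserts a node outside $\mathrm{nodes}(\sigma)$. That node belongs to the new hit, and hence to $\mathcal P$. So $\mathcal P$ is a parking set.

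**Sufficiency.** Use a selection without hits wherever one exists. In any other component $C$, take a parking set $\mathcal P$.

Connect two sources in $S$ when they have a common target. We may restrict $\mathcal P$ to the targets of one connected class $\mathcal N$, keeping it nonempty. For $N\in\mathcal N$, put

$$S_N=\{M\in S:\mathrm{vars}(M)\subseteq Z_N\}.$$

Note that $N\notin S_N$. Every determining $W\subseteq Z_N$ satisfies

$$\mathrm{cl}_N(W)=Z_N,\tag{2}$$

because its closure can leave $Z_N$ only after reaching $\mathrm{key}(N)$.

We claim that the sets $S_N\cup\{N\}$, for $N\in\mathcal N$, are pairwise disjoint. Suppose $N'\in S_N$ shares a target with $N''$, and let $c$ be the link from $N''$. Then $Y_c\subseteq Z_N=\mathrm{cl}_N(K_c)$, whereas $Y_c\not\subseteq\mathrm{cl}_{N''}(K_c)$. The derivation of $Z_N$ thus uses $N''$, so $N''\in S_N$. If $S_N$ met $\mathcal N$, it would therefore contain $N$, which is impossible.

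Now suppose $M\in S_N\cap S_{N'}$ for distinct $N,N'\in\mathcal N$. By (2), $Z_N$ is derived from $\mathrm{key}(M)$, and this derivation does not use $N'$. Hence $\mathrm{key}(N)\subseteq Z_{N'}$ and $N\in S_{N'}$, again impossible. The claim follows.

An *$N$-location* is the restriction of a member of $C$ to $Z_N\cap V$. Join $N$-locations that agree on a determining set, and call the resulting components *clusters*. By (2) and Agreement, Lemma 11 applies to each cluster with the atoms $S_N$.

Call a cluster *parked* if it has a location $\lambda$ whose $N$-block contains only facts inserting nodes of $\mathcal P$. Fix one such $\lambda$ in every parked cluster.

Choose $\mu_0\in C$ using a node of $\mathcal P$. By Lemma 11, start with a selection for $C$ hitting at most $\mu_0$. In each parked cluster:

1. overwrite the $S_N$-blocks with a selection hitting at most $\lambda$;
2. empty all its $N$-blocks.

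By the claim, these modifications concern disjoint blocks.

No node $o\in\mathcal P$ is inserted by the resulting state, even after combining all components. Indeed, a block that could insert $o$ through a link $c$ agrees on $K_c$ with the witness for $o$ and $N_c$. It belongs to the same parked cluster and has been emptied. The same argument shows that $\mu_0$ has a location in a parked cluster.

Finally, let $\mu\in C$. If none of its locations is in a parked cluster, its blocks are unchanged and $\mu\ne\mu_0$, so it conflicts with the state. Otherwise it conflicts on some $S_N$, or has the chosen location $\lambda$. In the latter case it uses a node of $\mathcal P$ and is not enabled. We have constructed a top refutation. □

### 4.5 Optimized solution

*Proof of Theorem 3.* Theorem 2 gives membership in coNP. Together with Lemma 4 and Theorem 4, it gives coNP-hardness for hard patterns.

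Otherwise Lemma 6 reduces the problem to a tame pattern. We induct on the total number of variables and links. Without links, (T0) and Theorem 1 give a polynomial algorithm. With links, Lemma 10 or Lemma 12 applies. The recursion depth depends only on $q$, and each level makes polynomially many calls on instances of polynomial size.

All conditions of Definition 4 can be checked on the finite, computable pattern $p(q)$. □

**Corollary 1.** Assume P ≠ NP and a totally ordered domain. For $q$ as in Theorem 3, the loosely-exact consistent answer is computable by a stratified, disjunction-free Datalog program with comparisons iff its pattern is not hard.

*Proof.* Such programs express exactly the PTIME queries on ordered databases (Abiteboul et al. 1995, Chapter 17). □

## 5 Related work and concluding remarks

Calì et al. (2003) and Chomicki and Marcinkowski (2005) established complexity bounds for whole classes of keys and inclusion dependencies. Manna et al. (2013) added decidable classes, equivalences between semantics, and sufficient conditions for avoiding disjunction. For self-join-free queries and FKs about the query, Theorem 3 classifies each problem individually, and Corollary 1 gives an exact condition for avoiding disjunction.

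Attack graphs and the dichotomy for keys are taken from Koutris and Wijsen (2017). Lemma 7 extends their argument for swapping one fact to states that also insert and remove nodes. Lemma 12 draws on their garbage sets (Koutris and Wijsen 2019) and on the use of repairs with few matches by Figueira et al. (2023). Using high girth to exclude unintended matches is a standard technique in constraint satisfaction (Feder and Vardi 1998).

The closest work is that of Hannula and Wijsen (2022). They introduced FKs about a query, obedience, and block-interference, and exhibited NL-complete and P-complete cases. Our free links generalize block-interference to composite FKs. Conditions (H1) and (H2) determine when this interference becomes intractable.

The proofs use the absence of self-joins, a single key per relation, and the assumption that the FKs are about the query. We make no claim beyond these hypotheses, and we do not classify the tractable cases within PTIME.
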